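# Flatness and Stability of Three-Layer ReLU Networks in Function Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions are flat for ReLU networks with two hidden layers of arbitrary width, and what this means for the stability of gradient descent (GD) and stochastic gradient descent (SGD). Earlier function-space descriptions cover one hidden layer. For the square loss and inputs with a density, we prove an exact formula for the least Hessian trace with which a function can be approximated. It is a Dirichlet energy in a metric generated by a convex potential, plus an $L^1$ term that pays for the potential. The same energy density describes, up to closure, exactly the functions that are stable in all moments under single-sample SGD. We then separate GD from SGD. At every step size $\eta<2$, GD-stable networks approximate all continuous functions. At every finite batch size $B$, mean-square stable networks satisfy a Sobolev bound that contains no weight norm, and they form a precompact class modulo constants. For a periodic target of frequency $\omega$, the critical step size is of exact order $\min\{1,(B/\omega)^{2/3}\}$.

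## 1 Introduction

A gradient method with a fixed step size is repelled by minima that are too sharp. Linear stability makes this precise [16,5,17], and for ReLU networks with one hidden layer it has a clear meaning in function space: stable solutions have bounded weighted second-order variation [8,9,12,4]. Two obstacles appear as soon as a second hidden layer is added.

First, the general bounds for deeper networks are not statements about the function alone. They control the input gradient by the Hessian trace times a norm of the first weight matrix [5,6]. Stability does not bound that norm, so these estimates exclude no function by themselves.

Second, no converse is available. Nacson et al. [9] proved that stable networks with one hidden layer are not universal approximators. They also gave a function that these networks miss and that has a stable representation with two hidden layers. How much the extra layer adds remained undetermined. We therefore ask: *which functions can flat or stable three-layer ReLU networks express when their widths and weights are unrestricted?*

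For flatness we give an exact answer. The least Hessian trace with which $f\in H^1$ can be approximated is

$$
\inf_{b,\varphi}\ \mathbb E\Big[1+(1+|x|^2)\,\nabla f^\top(\nabla^2\varphi)^{-1}\nabla f+2|f-b|\sqrt{1+2\varphi}\Big],
$$

where $b\in\mathbb R$ and $\varphi$ ranges over nonnegative mixtures of squared ReLUs. Only first derivatives of $f$ appear, so the second hidden layer lowers the order of the implicit penalty by one.

The main work is to attain this value. We show that small, localized second-layer neurons can redirect the backpropagated gradient among the first-layer neurons at vanishing cost. This lets a single network be nearly optimal at almost every input simultaneously.

We then turn to stability. The construction spreads most of the Hessian trace over many small eigenvalues. GD is insensitive to them, and we deduce that GD-stable three-layer networks are universal. SGD is sensitive to their sum, and we deduce a weighted Sobolev bound of order $B\eta^{-3/2}$, which is sharp. At this depth, the smoothness imposed by stability is thus due entirely to mini-batch sampling.

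## 2 Related Work

### 2.1 Stability, Flatness, and Smoothness

Mean-square stability of SGD was studied in [16,7], and higher moments in [5]. Wu and Su [17] showed that stability bounds the Hessian trace. Miyagawa [6] obtained the bound $2B/\eta$ from a one-step condition, and we use his estimate of the squared mini-batch Hessian in Prop. 1.

Ma and Ying [5] observed that first-layer parameter derivatives determine input derivatives. We use this identity, but our bounds do not contain their weight-norm factor. The function-space results of [8,9,12,4] concern one hidden layer. They rest on the top Hessian eigenvalue, so they give the same bound for GD and SGD. Our quantity $\kappa_K$ plays the role of their half-space weight.

### 2.2 Induced Regularizers and Localized Neurons

Sharpness depends on the parameters chosen to represent a function [2]. A standard remedy is to minimize over representations. We also allow limits of networks, as [13,10] do for the weight norm. The regularizer induced by the Hessian trace has been analyzed for matrix factorization [1] and deep linear networks [3]. Flattest two-layer networks are studied in [15,14]. To our knowledge, no exact formula was known for ReLU networks with two hidden layers.

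The arithmetic–geometric mean bound on per-example gradients in Prop. 2 has a two-layer counterpart in [15]. Rarely active neurons were used in [15,4] to construct flat networks that overfit. Here such neurons serve to prescribe the backpropagated gradient.

## 3 Preliminaries

Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior, and put $R=\max_{x\in X}|x|$. The input distribution $\mu$ has a continuous, strictly positive density on $X$. Expectations over inputs are taken under $\mu$. With $\sigma(t)=\max\{t,0\}$, a *network* of arbitrary finite widths is

$$
h^{(1)}_j=\sigma(w_j\cdot x+\beta_j),\qquad h^{(2)}_i=\sigma(v_i\cdot h^{(1)}+\gamma_i),\qquad f_\theta(x)=b+a\cdot h^{(2)}.
$$

All weights and biases are trainable. We always require networks to be *regular*: for almost every $x\in X$, no pre-activation is zero. Then $g(x)=\nabla_\theta f_\theta(x)$ exists almost everywhere and is bounded.

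We work in the interpolation setting, where the labels agree with $f_\theta$. Dominated convergence gives

$$
\tfrac12\mathbb E(f_{\theta+\xi}-f_\theta)^2=\tfrac12\xi^\top H_\theta\xi+o(|\xi|^2),\qquad H_\theta:=\mathbb E[gg^\top].
$$

Write $g=(1,g_1,g_2)$, where the blocks correspond to $b$, to $(w,\beta)$, and to $(v,\gamma,a)$. Let $\delta^{(l)}$ be the gradient of the output with respect to the pre-activations of layer $l$. The chain rule gives

$$
|g_1|^2=(1+|x|^2)|\delta^{(1)}|^2,\qquad |g_2|^2=(1+|h^{(1)}|^2)|\delta^{(2)}|^2+|h^{(2)}|^2. \tag{1}
$$

**Definition 1 (Flatness of a function).** For $f\in L^1(\mu)$,

$$
\mathrm{Flat}(f):=\lim_{\varepsilon\downarrow0}\ \inf\{\operatorname{Tr}H_\theta:\ \mathbb E|f_\theta-f|\le\varepsilon\}.
$$

Linearized SGD with step size $\eta>0$ and batch size $B$ is the recursion

$$
\xi_{t+1}=(I-\eta\widehat H_t)\xi_t,\qquad \widehat H_t=\frac1B\sum_{k=1}^Bg(x_{t,k})g(x_{t,k})^\top,
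$$

with independent $x_{t,k}\sim\mu$. The value $B=\infty$ denotes GD, for which $\widehat H_t=H_\theta$.

**Definition 2 (Stability).** A network is *$(\eta,B)$-stable* if $\sup_t\mathbb E|\xi_t|^2<\infty$ for every $\xi_0$. For $B=1$, it is *stable in all moments* if $\sup_t\mathbb E|\xi_t|^{2k}<\infty$ for every $\xi_0$ and every integer $k\ge1$.

We need the following versions of known criteria [16,5,17,7,6].

**Proposition 1 (Stability criteria).**

1. An $(\eta,B)$-stable network has $\lambda_{\max}(H_\theta)\le2/\eta$. If $B<\infty$, it also has $\operatorname{Tr}H_\theta\le(\mathbb E|g|^4)^{1/2}\le2B/\eta$.
2. If $\lambda_{\max}(H_\theta)+B^{-1}\operatorname{ess\,sup}|g|^2\le2/\eta$, the network is $(\eta,B)$-stable.
3. A network is stable in all moments if and only if $\operatorname{ess\,sup}|g|^2\le2/\eta$.

See Appendix A.1 for the proof.

## 4 Flatness Equals a Dirichlet Energy

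A *potential* is specified by a finite, nonnegative, compactly supported measure $\pi$ on $\mathbb R^d\times\mathbb R$ with no mass at the origin. We associate with it

$$
\varphi(x)=\frac12\int\sigma(w\cdot x+\beta)^2\,d\pi,\qquad G(x)=\int\mathbf 1_{\{w\cdot x+\beta>0\}}\,ww^\top d\pi,\qquad N=\sqrt{1+2\varphi}.
$$

Then $G=\nabla^2\varphi$ almost everywhere. The first layer of a network defines the potential $\varphi=\frac12|h^{(1)}|^2$.

For $p\in\mathbb R^d$ and $G\succeq0$, set

$$
Q(p,G):=\sup_{y\in\mathbb R^d}\,(2p\cdot y-y^\top Gy).
$$

This equals $p^\top G^+p$ if $p$ is in the range of $G$, and $+\infty$ otherwise. As a supremum of linear functions, $Q$ is jointly convex and subadditive. It is nonincreasing in $G$.

**Definition 3 (Energy).** For $f\in H^1(X)$, $b\in\mathbb R$ and a potential $\varphi$, the *energy density* is $e=1+e_1+e_2$, where

$$
e_1=(1+|x|^2)\,Q(\nabla f,G),\qquad e_2=2|f-b|\,N.
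$$

The *energy* of $f$ is $\mathcal E(f):=\inf_{b,\varphi}\mathbb E\,e$.

**Theorem 1 (Exact formula for flatness).** For every $f\in H^1(X)$,

$$
\mathrm{Flat}(f)=\mathcal E(f).
$$

See Appendix A.4 for the proof.

A larger first layer makes slopes cheaper through $e_1$ and values more expensive through $e_2$. Thm. 1 says that this is the only trade-off. It rests on two pointwise statements, the first of which is elementary.

**Proposition 2 (Lower bound).** For every network, the densities of $(f_\theta,b,\frac12|h^{(1)}|^2)$ satisfy $e_1\le|g_1|^2$ and $e_2\le|g_2|^2$ almost everywhere. See Appendix A.2 for the proof.

For the converse, let $X_1$ be the closed $1$-neighborhood of $X$. Call $(f,b,\varphi)$ *smooth* if $f$ and $\varphi$ are $C^\infty$ near $X_1$ and, for every $x\in X$, we have $G(x)\succ0$ and $\pi\{w\cdot x+\beta=0\}=0$.

**Proposition 3 (Realization).** For every smooth $(f,b,\varphi)$ and every $\varepsilon>0$, there is a network with $\sup_X|f_\theta-f|\le\varepsilon$ and

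$$
|g_1|^2\le e_1+\varepsilon,\qquad |g_2|^2\le e_2+\varepsilon\qquad\text{almost everywhere.}
$$

Each of its second-layer neurons is active on a subset of $X$ of diameter at most $\varepsilon$. See Appendix A.3 for the proof.

The two bounds appear to conflict. To attain $e_2$, we use second-layer neurons shaped like plateaus. Building them takes auxiliary first-layer neurons, which must be scaled down so that they do not change $\varphi$. This scaling makes the gradients of their parameters large. We cancel those gradients with further second-layer neurons, whose own contribution to $f_\theta$ and $g_2$ tends to zero.

The formula yields bounds in terms of $f$ alone. For a nonempty measurable $K\subset X$, define

$$
\kappa_K(F):=\inf_{x\in K,\ |u|=1}\mathbb E_{y\sim\mu}\big[|F(y)|\,\sigma(u\cdot(y-x))\big],\qquad \bar\kappa_K(f):=\inf_b\kappa_K(f-b).
$$

Thus $\bar\kappa_K(f)$ measures how far $f$ is from constant on each half-space whose boundary meets $K$. Put $m_1(f)=\inf_b\mathbb E|f-b|$, and let

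$$
\|\nabla f\|_{2,K}^2=\mathbb E[\mathbf 1_K|\nabla f|^2],\qquad \|\nabla f\|_{*,K}=\operatorname{Tr}\Big[\big(\mathbb E[\mathbf 1_K\nabla f\nabla f^\top]\big)^{1/2}\Big].
$$

**Corollary 1 (Explicit bounds).** For $f\in H^1(X)$ and $C_X=3(4R^2(1+R^2))^{1/3}$,

$$
3\big(\bar\kappa_K(f)\,\|\nabla f\|_{*,K}\big)^{2/3}\ \le\ \mathrm{Flat}(f)-1\ \le\ 2m_1(f)+C_X\big(m_1(f)\,\|\nabla f\|_{*,X}\big)^{2/3}.
$$

See Appendix A.5 for the proof.

The quantity $\|\nabla f\|_{*,X}$ is a mixed variation in the sense of [11]. For a given Sobolev seminorm, it is smallest when $f$ varies in one direction only.

### 4.1 Functions That Are Stable in All Moments

Because Props. 2 and 3 are pointwise, they also identify the functions that are stable for single-sample SGD in the strongest moment sense.

**Theorem 2 (Characterization for single-sample SGD).** Let $0<\eta<2$. The following sets have the same closure, both in $L^1(\mu)$ and in the uniform norm:

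1. the functions of networks that are stable in all moments at step size $\eta$;
2. the Lipschitz functions $f$ for which some $b$ and $\varphi$ give $e\le2/\eta$ almost everywhere.

See Appendix A.6 for the proof.

## 5 Stability Implies Smoothness Only for Finite Batches

The output bias forces $\lambda_{\max}(H_\theta)\ge1$, so no network is stable for $\eta>2$. Below this threshold, GD stability does not restrict approximation at all.

**Theorem 3 (GD-stable networks are universal).** For every $0<\eta<2$, the functions of $(\eta,\infty)$-stable networks are uniformly dense in $C(X)$. See Appendix A.7 for the proof.

Any finite batch size changes this conclusion.

**Theorem 4 (SGD stability implies smoothness).** Let $B<\infty$. Every $(\eta,B)$-stable network with output bias $b$ satisfies, for every nonempty measurable $K\subset X$,

$$
\kappa_K(f_\theta-b)\,\|\nabla f_\theta\|_{2,K}\le\frac{\sqrt2\,B}{\eta^{3/2}}. \tag{2}
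$$

Moreover, the functions $f_\theta-b$ of all such networks, over all widths, form a precompact subset of $L^1(\mu)$. See Appendix A.8 for the proof.

The proof of (2) does not use the density of $\mu$. It also applies to an empirical distribution, provided that no pre-activation vanishes at a training point.

To see that (2) has the right order, define the *critical step size* $\eta^\star(f,B)$. It is the supremum of all $\eta$ for which $f$ is an $L^1(\mu)$ limit of $(\eta,B)$-stable networks.

**Theorem 5 (Critical step size).** Let $f$ be $\Lambda$-Lipschitz, let $m_\infty=\inf_b\sup_X|f-b|$, let $K\subset X$ be nonempty and open in $\mathbb R^d$, and let $B<\infty$. Then

$$
c\min\Big\{1,\frac B{m_\infty},\Big(\frac B{m_\infty\Lambda}\Big)^{2/3}\Big\}\ \le\ \eta^\star(f,B)\ \le\ \min\Big\{2,\frac B{m_1(f)},\Big(\frac{\sqrt2B}{\bar\kappa_K(f)\|\nabla f\|_{2,K}}\Big)^{2/3}\Big\},
$$

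where $c>0$ depends only on $X$, and $1/0=\infty$. See Appendix A.9 for the proof.

The two sides match when the oscillation of $f$ is spread over the domain.

**Corollary 2 (Frequency law).** Let $f_1$ be a nonconstant, $\mathbb Z^d$-periodic Lipschitz function, and let $f_\omega(x)=f_1(\omega x)$. For all $\omega\ge1$ and $1\le B<\infty$,

$$
\mathrm{Flat}(f_\omega)\asymp\omega^{2/3},\qquad \eta^\star(f_\omega,B)\asymp\min\{1,(B/\omega)^{2/3}\},
$$

with constants depending only on $f_1$, $X$ and $\mu$. See Appendix A.10 for the proof.

The critical step size therefore grows like $B^{2/3}$ until the batch size reaches the order of the frequency.

## 6 Limitations

Our results concern linearized dynamics at zero-loss solutions of three-layer networks with biases. Each approximating network is stable for the labels that it generates, and we do not show that training reaches it. Prop. 3 gives no bound on widths or weights.

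The exact formula and the compactness statement assume an input density, as in training on fresh samples. On a finite training set, (2) constrains derivatives only at the training points and does not by itself imply generalization. Finally, the mean-square bounds in Thm. 5 need not match for functions whose variation is concentrated on a small set.

## References

1. Ding, L., Drusvyatskiy, D., Fazel, M., Harchaoui, Z.: Flat minima generalize for low-rank matrix recovery. Information and Inference 13(2) (2024)
2. Dinh, L., Pascanu, R., Bengio, S., Bengio, Y.: Sharp minima can generalize for deep nets. ICML (2017)
3. Gatmiry, K., Li, Z., Chuang, C.-Y., Reddi, S., Ma, T., Jegelka, S.: The inductive bias of flatness regularization for deep matrix factorization. arXiv:2306.13239 (2023)
4. Liang, T., Qiao, D., Wang, Y.-X., Parhi, R.: Stable minima of ReLU neural networks suffer from the curse of dimensionality: the neural shattering phenomenon. NeurIPS (2025)
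5. Ma, C., Ying, L.: On linear stability of SGD and input-smoothness of neural networks. NeurIPS (2021)
6. Miyagawa, T.: Symmetry-quotient flatness and generalization. arXiv:2609.31634 (2026)
7. Mulayoff, R., Michaeli, T.: Exact mean square linear stability analysis for SGD. COLT (2024)
8. Mulayoff, R., Michaeli, T., Soudry, D.: The implicit bias of minima stability: a view from function space. NeurIPS (2021)
9. Nacson, M.S., Mulayoff, R., Ongie, G., Michaeli, T., Soudry, D.: The implicit bias of minima stability in multivariate shallow ReLU networks. ICLR (2023)
10. Ongie, G., Willett, R., Soudry, D., Srebro, N.: A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR (2020)
11. Parkinson, S., Ongie, G., Willett, R.: ReLU neural networks with linear layers are biased towards single- and multi-index models. SIAM Journal on Mathematics of Data Science (2025)
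12. Qiao, D., Zhang, K., Singh, E., Soudry, D., Wang, Y.-X.: Stable minima cannot overfit in univariate ReLU networks: generalization by large step sizes. NeurIPS (2024)
13. Savarese, P., Evron, I., Soudry, D., Srebro, N.: How do infinite width bounded norm networks look in function space? COLT (2019)
14. Vardhan, H., Taheri, H., Mazumdar, A.: Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429 (2026)
15. Wen, K., Li, Z., Ma, T.: Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. NeurIPS (2023)
16. Wu, L., Ma, C., E, W.: How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. NeurIPS (2018)
17. Wu, L., Su, W.J.: The implicit regularization of dynamical stability in stochastic gradient descent. ICML (2023)

## A Proofs

### A.1 Proof of Prop. 1

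Write $H=H_\theta$ and $M=I-\eta\widehat H$.

(1) The means $\mathbb E\xi_t=(I-\eta H)^t\xi_0$ are bounded, so $\lambda_{\max}(H)\le2/\eta$.

The map $\mathcal T(Z)=\mathbb E[MZM]$ is self-adjoint on symmetric matrices, and $\mathcal T^t(\xi_0\xi_0^\top)=\mathbb E[\xi_t\xi_t^\top]$. The matrices $\xi_0\xi_0^\top$ span this space. Hence all orbits of $\mathcal T$ are bounded, and its eigenvalues lie in $[-1,1]$. It follows that $\langle I,\mathcal T(I)\rangle\le\langle I,I\rangle$, that is, $\eta\,\mathbb E\operatorname{Tr}\widehat H^2\le2\operatorname{Tr}H$.

As in [6], dropping the off-diagonal terms gives $\operatorname{Tr}\widehat H^2\ge B^{-2}\sum_k|g(x_k)|^4$. Therefore

$$
\mathbb E|g|^4\le\frac{2B}\eta\,\mathbb E|g|^2\le\frac{2B}\eta\,(\mathbb E|g|^4)^{1/2}.
$$

The claim follows because $\operatorname{Tr}H=\mathbb E|g|^2$.

(2) We have $\mathbb E\widehat H^2=(1-B^{-1})H^2+B^{-1}\mathbb E[|g|^2gg^\top]\preceq(2/\eta)H$. Thus $\mathbb EM^2\preceq I$.

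(3) If $\eta|g|^2\le2$ almost surely, then $\|M\|\le1$ almost surely. Otherwise the law of $g$ has a support point $g_0$ with $s:=\eta|g_0|^2-1>1$. With some probability $p>0$, the matrix $M$ is within $(s-1)/4$ of $I-\eta g_0g_0^\top$ in operator norm.

Split $\xi$ into its components parallel and orthogonal to $g_0$. On this event, $|\xi_\perp|\le|\xi_\parallel|$ implies

$$
|(M\xi)_\perp|\le\tfrac{s+1}2|\xi_\parallel|\le|(M\xi)_\parallel|.
$$

Starting from $g_0/|g_0|$, we get $\mathbb E|\xi_t|^{2k}\ge\big(p(\frac{s+1}2)^{2k}\big)^t$. This is unbounded for large $k$. ∎

### A.2 Proof of Prop. 2

We have $\nabla f_\theta=\sum_j\delta^{(1)}_jw_j$, and $\delta^{(1)}_j=0$ for inactive $j$. For every $y\in\mathbb R^d$,

$$
2\nabla f_\theta\cdot y-y^\top Gy=\sum_{j\text{ active}}\big(2\delta_j^{(1)}\,w_j\cdot y-(w_j\cdot y)^2\big)\le|\delta^{(1)}|^2.
$$

By (1), $e_1\le|g_1|^2$. Next, $f_\theta-b=\delta^{(2)}\cdot h^{(2)}$ and $N^2=1+|h^{(1)}|^2$. Hence $|g_2|^2\ge2N|\delta^{(2)}||h^{(2)}|\ge e_2$. ∎

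### A.3 Proof of Prop. 3

Put $F=f-b$. We first build a continuum of second-layer neurons on smooth features, and then make both layers finite.

For an integer $q\ge1$, let $\Phi(x)\in\mathbb R^D$ list all monomials in $x$ of degrees $1,\dots,2q$, beginning with $x_1,\dots,x_d$, followed by the entries of $\nabla\varphi(x)$. Write $p=(p^{\rm mon},p^{\rm pot})$ for these two blocks of a vector $p\in\mathbb R^D$. Let $\Phi'$ be the Jacobian of $\Phi$. By the smoothness assumption, $\nabla^2\varphi=G$ everywhere on $X$.

A *family* consists of a continuous function $\alpha:X_1\to\mathbb R$ and affine functions $z_c:\mathbb R^D\to\mathbb R$ whose coefficients are continuous in $c\in X_1$. For $x\in X$, with $z_c$ evaluated at $\Phi(x)$ and integrals taken over $X_1$, set

$$
\Psi(x)=\int\alpha\,\sigma(z_c)\,dc,\qquad \Gamma(x)=\int\alpha\,\mathbf 1_{\{z_c>0\}}\nabla z_c\,dc,
$$

$$
U(x)=\int|\alpha|\,\sigma(z_c)^2\,dc,\qquad V(x)=\int|\alpha|\,\mathbf 1_{\{z_c>0\}}\,dc.
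$$

For several families, these quantities are added. They will become $f_\theta-b$, its gradient in the features, $|h^{(2)}|^2$ and $|\delta^{(2)}|^2$.

**Step 1: values.** For $0<\rho<\min\{1,\varepsilon/2\}$, let

$$
P(y)=1-|y/\rho|^{2q},\qquad Z=\int_{\mathbb R^d}\sigma(P),\qquad \chi=\sigma(P)/Z.
$$

Expanding in monomials defines $z_c$ with $z_c(\Phi(x))=N(c)P(x-c)$. Take $\alpha(c)=F(c)/(N(c)Z)$, and mark the quantities of this family by the subscript $0$. Then $\Psi_0=F*\chi$, the field $\Gamma_0$ is continuous, and $\Phi'^\top\Gamma_0=\nabla\Psi_0$.

The ball of radius $\rho$ has volume $(1+\frac d{2q})Z$, and $\sigma(P)^2\le\sigma(P)$. As $\rho\to0$, we thus have $\Psi_0\to F$ in $C^1(X)$ and, uniformly on $X$,

$$
U_0\le|F|N+o(1),\qquad V_0=\Big(1+\frac d{2q}\Big)\frac{|F|}N+o(1).
$$

Put $y_\star=G^{-1}\nabla\Psi_0$. Fix $q$ large and then $\rho$ small, so that on $X$

$$
|\Psi_0-F|\le\frac\varepsilon2,\qquad (1+|x|^2)\,y_\star^\top Gy_\star\le e_1+\frac\varepsilon2,\qquad U_0+N^2V_0\le e_2+\frac\varepsilon2. \tag{3}
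$$

**Step 2: redirecting the gradient.** We add families that change $\Gamma_0$ into approximately $(0,y_\star)$ and barely affect $\Psi,U,V$. The required correction $\nu=(0,y_\star)-\Gamma_0$ is continuous and satisfies

$$
\Phi'^\top\nu=Gy_\star-\nabla\Psi_0=0.
$$

For $\ell\in\mathbb R^D$, put

$$
\psi_\ell=\ell\cdot\Phi,\qquad n_\ell(x)=(\nabla\psi_\ell(x),0,\dots,0)-\ell,
$$

where $\nabla\psi_\ell$ occupies the first $d$ coordinates. The vector $n_\ell(x)$ is linear in $\ell$. It equals $-\ell$ whenever $\Phi'(x)^\top\ell=0$.

The set of $\ell$ with $\nabla^2\psi_\ell\succ I$ on $X_1$ is open. It is nonempty, because $\psi_\ell=|x|^2$ is allowed. So it contains a basis $\ell_1,\dots,\ell_D$ of $\mathbb R^D$. Write $-\nu(x)=\sum_kt_k(x)\ell_k$, and extend the continuous functions $t_k$ to $X_1$. Then

$$
\nu(x)=\sum_{k=1}^Dt_k(x)\,n_{\ell_k}(x)\qquad(x\in X). \tag{4}
$$

Fix $k$ and drop it from the notation. For $r>0$, let $\mathrm{vol}_r$ be the volume of a ball of radius $\sqrt2r$, and define the family

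$$
z_c(p)=1+r^{-2}\,n_\ell(c)\cdot(p-\Phi(c)),\qquad \alpha(c)=\frac{r^2\,t(c)\sqrt{\det\nabla^2\psi_\ell(c)}}{\mathrm{vol}_r}.
$$

We have $z_c(\Phi(x))=1-\Delta(x,c)/r^2$, where

$$
\Delta(x,c)=\psi_\ell(x)-\psi_\ell(c)-\nabla\psi_\ell(c)\cdot(x-c)\ge\tfrac12|x-c|^2.
$$

Thus $z_c(\Phi(x))\le1$, and it is positive only if $|x-c|<\sqrt2r$. Taylor's theorem gives

$$
\Delta(x,c)=\tfrac12(x-c)^\top\nabla^2\psi_\ell(x)(x-c)+O(|x-c|^3).
$$

Hence, as $r\to0$, the set of active $c$ has volume $(1+o(1))\,\mathrm{vol}_r/\sqrt{\det\nabla^2\psi_\ell(x)}$, uniformly in $x\in X$. Since $\nabla z_c=r^{-2}n_\ell(c)$, this family satisfies, uniformly on $X$,

$$
\Gamma\to t\,n_\ell,\qquad |\Psi|\le V,\qquad U\le V,\qquad V=O(r^2).
$$

By (4), the $D+1$ families together satisfy

$$
(\Psi,\Gamma,U,V)\to\big(\Psi_0,(0,y_\star),U_0,V_0\big)\quad\text{uniformly on }X\text{ as }r\to0. \tag{5}
$$

**Step 3: a finite second layer.** Fix $r$ with $\sqrt2r<\min\{1,\varepsilon/2\}$. Partition $X_1$ into finitely many Borel cells of diameter at most $\zeta$, and choose a point $c$ in each. For each family and each cell with $A:=\alpha(c)\operatorname{vol}(\text{cell})\ne0$, create a neuron with pre-activation $\sqrt{|A|}\,(z_c(p)+s)$ and outgoing weight $\operatorname{sign}(A)\sqrt{|A|}$. Each neuron may have its own shift $s\in[-\zeta,\zeta]$.

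The output of this layer, its backpropagated gradient in $p$, $|h^{(2)}|^2$ and $|\delta^{(2)}|^2$ are Riemann sums for the four integrals. We claim that, as $\zeta\to0$, they converge to $\Psi(x),\Gamma(x),U(x),V(x)$ uniformly over $x\in X$, over $|p-\Phi(x)|\le\zeta$, and over the shifts.

Take $\zeta_n\to0$ and $p_n\to\Phi(x)$. Each sum is the integral of a uniformly bounded function of $c$. That function converges to the corresponding integrand wherever $z_c(\Phi(x))\ne0$. The exceptional set is null. In Step 1 it is a sphere. In Step 2 it is a level set on which $\nabla_c\Delta=-\nabla^2\psi_\ell(c)(x-c)\neq0$. So dominated convergence applies. The same argument shows that the limits are continuous in $x$, and compactness of $X$ proves the claim.

By compactness, $z_c(\Phi(x))$ is bounded above by a negative constant when $|x-c|\ge\varepsilon/2$. For small $\zeta$, the neuron indexed by $c$ can therefore be active only when $|x-c|<\varepsilon/2$.

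**Step 4: a finite first layer.** We use two groups of neurons.

For the first group, partition the support of $\pi$ into small cells and move the mass of each cell to one of its nonzero points. Replace an atom of mass $m$ at $(w,\beta)$ by a neuron with parameters $\sqrt m\,(w,\beta)$. Since $\pi\{w\cdot x+\beta=0\}=0$ for each $x\in X$, the argument of Step 3 applies again. As the cells shrink, uniformly on $X$,

$$
\sum_j(h_j^{(1)})^2\to2\varphi,\qquad p^{\rm pot}(x):=\sum_jh^{(1)}_jw_j\to\nabla\varphi,\qquad \widehat G:=\sum_{j\text{ active}}w_jw_j^\top\to G. \tag{6}
$$

The second group computes the monomials. Each monomial is a linear combination of powers of linear forms. Interpolating these powers piecewise linearly on $[-R,R]$ approximates it uniformly on $X$ by expressions

$$
c_0+\sum_jc_j\,\sigma(u_j\cdot x+s_j),\qquad |u_j|=1,\quad |s_j|\le R,\quad c_j\neq0.
$$

The sum of all $|c_j|$, over all monomials, is at most a constant $C_0$ that does not depend on the accuracy.

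For $\tau\in(0,1)$, represent each term by its own neuron $\tau\sqrt{|c_j|}\,\sigma(u_j\cdot x+s_j)$. It enters its coordinate of $p^{\rm mon}(x)$ with coefficient $\operatorname{sign}(c_j)\sqrt{|c_j|}/\tau$. This group adds at most $4R^2C_0\tau^2$ to $|h^{(1)}|^2$.

The vector $p(x)$ is affine in $h^{(1)}(x)$. Feeding it to the layer of Step 3 and adding the output bias $b$ therefore gives a three-layer network. If $\widehat\Gamma$ is the backpropagated gradient at $p(x)$, then

$$
|\delta^{(1)}|^2\le(\widehat\Gamma^{\rm pot})^\top\widehat G\,\widehat\Gamma^{\rm pot}+C_0\tau^{-2}|\widehat\Gamma^{\rm mon}|^2. \tag{7}
$$

**Step 5: choice of constants.** Given $\tau$, choose $r$ so that the errors in (5) are at most $\tau^2$. Next choose $\zeta$ so that the errors in Step 3 are at most $\tau^2$ and the localization holds. Then choose the first layer so that $|p(x)-\Phi(x)|\le\zeta$ on $X$ and the errors in (6) are at most $\tau^2$.

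First-layer pre-activations vanish only on null sets. Each second-layer pre-activation has at most countably many level sets of positive measure. The shifts can thus be chosen to make the network regular.

Now $\widehat\Gamma=(0,y_\star)+O(\tau^2)$. By (7) and (1),

$$
f_\theta-b=\Psi_0+O(\tau^2),\qquad |\delta^{(1)}|^2\le y_\star^\top Gy_\star+O(\tau^2),\qquad |g_2|^2\le U_0+N^2V_0+O(\tau^2).
$$

The implied constants depend only on the data fixed by the end of Step 1. For small $\tau$, (3) completes the proof. ∎

### A.4 Proof of Thm. 1

Let $\varphi_0=\frac12\sum_{k=1}^d\sigma(x_k+R+2)^2$. This potential is smooth near $X_1$, where its matrix $G$ equals $I$.

Both directions use the same smoothing. Let $C\subset X$ be a convex body with an interior point $x_0$. For $\lambda\in(0,1)$ and a smooth probability density $\chi_s$ supported in the ball of radius $s$, define

$$
Ju(x)=(u*\chi_s)\big(x_0+\lambda(x-x_0)\big).
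$$

We take $s$ so small that, for $x\in C$, only values of $u$ on a compact subset of $\operatorname{int}C$ enter. For a potential $\varphi$ and $\tau>0$, put

$$
\varphi^J=\lambda^{-2}J\varphi+\tau\varphi_0.
$$

Passing from $\varphi$ to $\lambda^{-2}J\varphi$ keeps each $w$ and replaces $\beta$ by $(\beta+w\cdot((1-\lambda)x_0-y))/\lambda$, with $y\sim\chi_s$. Hence $\varphi^J$ is a potential with matrix $JG+\tau I$ on $X$, and it meets the requirements for a smooth triple.

Jensen's inequality gives $Q(J\nabla f,JG)\le J[Q(\nabla f,G)]$. The weight $1+|x|^2$ and the density of $\mu$ are positive and uniformly continuous. Therefore

$$
(1+|x|^2)\,Q(J\nabla f,JG)\le(1+o(1))\,Je_1\ \text{ on }C,\qquad \mathbb E[\mathbf 1_CJe_1]\le(1+o(1))\,\mathbb Ee_1. \tag{8}
$$

Here $o(1)\to0$ as $s\to0$ and $\lambda\to1$, independently of $f$ and $\varphi$. In the same limit, $Ju\to u$ in $L^2(C)$ for $u\in L^2(X)$, and uniformly on $C$ for continuous $u$.

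**Lemma 1.** Let $f\in H^1(X)$, let $b\in\mathbb R$, and let $\varphi$ be a potential. There are smooth triples $(f_n,b,\varphi_n)$, with densities $e^n=1+e_1^n+e_2^n$, such that $f_n\to f$ in $L^2$, $\limsup\mathbb Ee^n_1\le\mathbb Ee_1$, and $\mathbb Ee^n_2\to\mathbb Ee_2$. If $f$ is Lipschitz, then also $f_n\to f$ uniformly and $\limsup\sup_Xe^n\le\operatorname{ess\,sup}e$.

*Proof.* Take $C=X$ and use $(Jf,b,\varphi^J)$ with $\lambda\to1$ and $s,\tau\to0$. The function $Jf$ is smooth near $X$, and a cutoff extends it smoothly to $\mathbb R^d$. Since $\nabla Jf=\lambda J\nabla f$, (8) gives $e_1^n\le(1+o(1))Je_1$ and the claim on its mean. Since $\varphi^J\to\varphi$ uniformly on $X$, we have $e_2^n\to e_2$ in $L^1$.

If $f$ is Lipschitz, then $e_2$ is continuous and $e_2^n-Je_2\to0$ uniformly. Thus $e^n\le(1+o(1))Je+o(1)$. ∎

**Upper bound.** Lemma 1 and Prop. 3 give $\mathrm{Flat}(f)\le\mathbb Ee$ for every $b$ and $\varphi$. Hence $\mathrm{Flat}(f)\le\mathcal E(f)$. Taking $\varphi=\varphi_0$ shows that this is finite.

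**Lower bound.** Take networks $f_n\to f$ in $L^1$ whose traces converge to $\mathrm{Flat}(f)$. Let $b_n,\varphi_n,G_n,N_n,e_1^n,e_2^n$ be their associated quantities. By Prop. 2, the means of $e_1^n$ and $e_2^n$ are bounded. Since $e_2^n\ge2|f_n-b_n|$, the numbers $b_n$ are bounded too. Along a subsequence,

$$
b_n\to b,\qquad \mathbb Ee_1^n\to T_1,\qquad \mathbb Ee_2^n\to T_2,\qquad 1+T_1+T_2\le\mathrm{Flat}(f),
$$

and $F_n=f_n-b_n$ converges to $F=f-b$ in $L^1$ and almost everywhere.

If $F=0$, then $\mathcal E(f)=1$ and we are done. Otherwise let $C$ be the closed convex hull of the support of the measure $|F|\mu$. It has nonempty interior. Almost everywhere outside $C$, both $F$ and $\nabla f$ vanish, so $e_1=e_2=0$ there for every potential.

We first show that $N_n$ is locally bounded on $\operatorname{int}C$, uniformly in $n$. Let $K\subset\operatorname{int}C$ be compact. The expectation defining $\kappa_K(F)$ is continuous and positive in $(x,u)$, so $\kappa_K(F)>0$. Moreover,

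$$
|\kappa_K(F_n)-\kappa_K(F)|\le2R\,\mathbb E|F_n-F|. \tag{9}
$$

The function $N_n$ is convex, being the Euclidean norm of a vector of nonnegative convex functions. For $x\in K$, there is therefore a half-space with $x$ on its boundary on which $N_n\ge N_n(x)$. This gives

$$
\mathbb E[|F_n|N_n]\ge\frac{N_n(x)\,\kappa_K(F_n)}{2R},
$$

which proves the local bound. Along a further subsequence, $N_n$ converges locally uniformly on $\operatorname{int}C$ to a convex function $N_\infty$. Fatou's lemma gives $2\mathbb E[\mathbf 1_C|F|N_\infty]\le T_2$.

We now test $\mathcal E(f)$ with $b$ and $\varphi_n^J$, where $J$ is formed from this $C$. By subadditivity, on $C$,

$$
Q(\nabla f,JG_n+\tau I)\le Q(J\nabla f_n,JG_n)+\tau^{-1}|\nabla f-J\nabla f_n|^2.
$$

Moving the derivative onto $\chi_s$ shows that $J\nabla f_n\to J\nabla f$ uniformly on $C$. By (8), the limit superior in $n$ of the mean of the first energy term is at most

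$$
(1+o(1))\,T_1+\frac{1+R^2}\tau\,\mathbb E\big[\mathbf 1_C|\nabla f-J\nabla f|^2\big]. \tag{10}
$$

For the second energy term, use $1+2\varphi_n^J\le\lambda^{-2}J(N_n^2)+2\tau\varphi_0$. As $n\to\infty$ and then $s\to0$, the function $J(N_n^2)$ converges uniformly on $C$ to $N_\infty(x_0+\lambda(x-x_0))^2$. By convexity of $N_\infty$, the mean of the second term is in this limit at most

$$
2\lambda^{-1}\,\mathbb E\big[\mathbf 1_C|F|\big(N_\infty+(1-\lambda)N_\infty(x_0)\big)\big]+O(\sqrt\tau). \tag{11}
$$

Take the limits $n\to\infty$, $s\to0$, $\lambda\to1$, $\tau\to0$ in this order. Then (10) and (11) give $\mathcal E(f)\le1+T_1+T_2\le\mathrm{Flat}(f)$. ∎

### A.5 Proof of Cor. 1

Fix $b$ and $\varphi$, and put $F=f-b$. Let $\Omega_K$ be the set of $(w,\beta)$ that are active at some point of $K$. Put

$$
G_K=\int_{\Omega_K}ww^\top d\pi,\qquad t=\operatorname{Tr}G_K.
$$

If $(w,\beta)$ is active at $x\in K$, then $\sigma(w\cdot y+\beta)\ge\sigma(w\cdot(y-x))$ for all $y$. Hence $\mathbb E_y[|F(y)|\sigma(w\cdot y+\beta)]\ge\kappa_K(F)|w|$. Minkowski's integral inequality in $L^2(\pi)$ yields

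$$
\mathbb Ee_2\ge2\,\mathbb E\big[|F|\sqrt{2\varphi}\big]\ge2\kappa_K(F)\sqrt t. \tag{12}
$$

On $K$ we have $G\preceq G_K$. Let $\Sigma=\mathbb E[\mathbf 1_K\nabla f\nabla f^\top]$ and $S=\operatorname{Tr}\Sigma^{1/2}$. Choosing $y=s(\Sigma^+)^{1/2}\nabla f$ in the definition of $Q$ gives $\mathbb Ee_1\ge2sS-s^2t$ for every $s>0$. If $S>0$, it follows that

$$
\mathbb Ee-1\ge S^2/t+2\bar\kappa_K(f)\sqrt t\ge3(\bar\kappa_K(f)S)^{2/3}.
$$

The case $S=0$ is trivial. Thm. 1 gives the lower bound.

For the upper bound, take $K=X$, and let $(\lambda_k,u_k)$ be orthonormal eigenpairs of $\Sigma$. Choose $b$ attaining $m_1(f)$ and, for $t>0$,

$$
\varphi=\frac t2\sum_k\sqrt{\lambda_k}\,\sigma(u_k\cdot x+R)^2.
$$

Then $G=t\Sigma^{1/2}$ almost everywhere on $X$, and $N\le1+2R\sqrt{tS}$. Therefore

$$
\mathbb Ee-1\le(1+R^2)S/t+2m_1(f)+4R\,m_1(f)\sqrt{tS}.
$$

Minimizing over $t$ proves the claim. ∎

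### A.6 Proof of Thm. 2

By Prop. 1(3) and Prop. 2, the first set is contained in the second.

Conversely, let $f$ belong to the second set. Replacing $f$ by $b+(1-s)(f-b)$, with $0<s<1$, gives

$$
e\le1+(1-s)(2/\eta-1)<2/\eta.
$$

By Lemma 1 and Prop. 3, this function is a uniform limit of networks with $\operatorname{ess\,sup}|g|^2\le2/\eta$. These networks are stable in all moments. Now let $s\to0$. ∎

### A.7 Proof of Thm. 3

**Lemma 2.** Let $f$ be Lipschitz. Suppose that some $b$ and $\varphi$ give a bounded density $e$ with

$$
1+\mathbb Ee_1+B^{-1}\operatorname{ess\,sup}e<2/\eta.
$$

Then $f$ is a uniform limit of $(\eta,B)$-stable networks.

*Proof.* By Lemma 1, we may assume that the triple is smooth. Apply Prop. 3.

Split a unit vector $\xi$ in the coordinates of $g_2$ into blocks $\xi_i$, one for each second-layer neuron. The $i$-th block of $g_2(x)$ vanishes when neuron $i$ is inactive. Thus $(g_2\cdot\xi)^2\le|g_2|^2\sum_{i\text{ active}}|\xi_i|^2$, and

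$$
\lambda_{\max}(\mathbb E[g_2g_2^\top])\le\operatorname{ess\,sup}|g_2|^2\cdot\max_i\mu(i\text{ active})=O(\varepsilon^d).
$$

The top eigenvalue of a positive semidefinite matrix is at most the sum of the top eigenvalues of its diagonal blocks. Hence $\lambda_{\max}(H_\theta)\le1+\mathbb Ee_1+O(\varepsilon)$. Also $|g|^2\le e+2\varepsilon$. For small $\varepsilon$, Prop. 1(2) applies. ∎

Lipschitz functions are dense in $C(X)$, so let $f$ be Lipschitz. With $\varphi=t\varphi_0$, the density $e$ is bounded for each $t>0$, and $\mathbb Ee_1=O(1/t)$. Since $2/\eta>1$, Lemma 2 applies with $B=\infty$ and large $t$. ∎

### A.8 Proof of Thm. 4

Put $F=f_\theta-b$. Let $\mathcal J$ be the set of first-layer neurons that are active somewhere on $K$, and put $t=\sum_{j\in\mathcal J}|w_j|^2$. By (12), Prop. 2 and Prop. 1(1),

$$
\kappa_K(F)\sqrt t\le\tfrac12\operatorname{Tr}H_\theta\le B/\eta.
$$

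For $k=1,\dots,d$, let $\xi^k$ be the parameter direction that changes $\beta_j$ by $w_{jk}$ for each $j\in\mathcal J$ and changes nothing else. Almost everywhere on $K$, we have $g\cdot\xi^k=\partial_kf_\theta$. Hence

$$
\|\nabla f_\theta\|_{2,K}^2\le\sum_k(\xi^k)^\top H_\theta\,\xi^k\le\frac2\eta\,t.
$$

The two inequalities give (2).

For precompactness, note that $2|F|\le|g|^2$ by Prop. 2. Thus $\|F\|_{L^2(\mu)}\le B/\eta$ by Prop. 1(1).

Fix $\varepsilon>0$ and a grid of closed cubes of small diameter $s$. Call a cube $\mathsf Q\subset X$ *heavy* if $\mathbb E[\mathbf 1_{\mathsf Q}|F|]\ge\varepsilon\mu(\mathsf Q)$, and *light* otherwise. Let $C$ be the convex hull of the heavy cubes. Let $K$ consist of the points whose closed $2s$-ball lies in $C$.

Take $x\in K$ and $|u|=1$. Since $x+2su\in C$, some heavy cube contains a point $y$ with $u\cdot(y-x)\ge2s$. On all of that cube, $u\cdot(y-x)\ge s$. Therefore, if $K$ is nonempty,

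$$
\kappa_K(F)\ge s\varepsilon\min_{\mathsf Q\subset X}\mu(\mathsf Q)>0.
$$

By (2), the $H^1$ norm of $F$ on each cube contained in $K$ is bounded by a constant that does not depend on the network.

The light cubes contribute at most $\varepsilon$ to $\mathbb E|F|$. A heavy cube not contained in $K$ lies in $C$, within $3s$ of $\partial C$. The points of $X$ in cubes not contained in $X$ lie within $s$ of $\partial X$. The inner shell of width $r$ of a convex body has volume at most $r$ times its surface area, and surface area is monotone under inclusion of convex bodies. So these last two parts have total measure $O(s)$, uniformly in $C$. By Cauchy–Schwarz, they contribute $O(\sqrt s\,B/\eta)$ to $\mathbb E|F|$.

Thus $F$ is within $\varepsilon+O(\sqrt s\,B/\eta)$ in $L^1(\mu)$ of its restriction to the cubes contained in $K$. On each of finitely many fixed cubes, this restriction lies in a fixed bounded subset of $H^1$. By Rellich's theorem, these restrictions form a precompact set. Since $\varepsilon$ and $s$ can be arbitrarily small, the functions $F$ form a totally bounded set. ∎

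### A.9 Proof of Thm. 5

Suppose that $(\eta,B)$-stable networks $f_n$ converge to $f$ in $L^1$. Props. 1 and 2 give $\eta\le2$ and $m_1(f_n)\le B/\eta$. Thm. 4 gives

$$
\bar\kappa_K(f_n)\|\nabla f_n\|_{2,K}\le\sqrt2B\eta^{-3/2}.
$$

The functional $m_1$ is $L^1$-continuous, and so is $\bar\kappa_K$, by (9). Since $K$ is open, $\|\nabla\cdot\|_{2,K}$ is lower semicontinuous under $L^1$ convergence. Passing to the limit proves the upper bound.

For the lower bound, choose $b$ attaining $m_\infty$, and take $\varphi=t\varphi_0$ with $t=4(1+R^2)\Lambda^2\eta$. For a constant $C'$ depending only on $X$,

$$
e_1\le\frac1{4\eta},\qquad e_2\le2m_\infty(1+C'\Lambda\sqrt\eta).
$$

If $\eta\le1/2$, the left side of the condition in Lemma 2 is at most

$$
\frac3{2\eta}+\frac{2m_\infty(1+C'\Lambda\sqrt\eta)}B.
$$

This is less than $2/\eta$ when $4m_\infty\eta+4C'm_\infty\Lambda\eta^{3/2}<B$. Both requirements hold at the stated lower bound if $c$ is small enough. ∎

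### A.10 Proof of Cor. 2

Choose $r>0$ and an open ball $K\subset X$ at distance at least $3r$ from $\partial X$. For $x\in K$ and $|u|=1$, the ball of radius $r$ around $x+2ru$ lies in $X$. On this ball, $u\cdot(y-x)\ge r$.

There is $\omega_0$ such that, for $\omega\ge\omega_0$, complete period cells of $f_\omega$ fill at least half of every ball of radius $r$ and at least half of $K$. Since $f_1$ is nonconstant,

$$
\inf_b\int_{[0,1]^d}|f_1-b|>0,\qquad \int_{[0,1]^d}|\nabla f_1|^2>0.
$$

The density of $\mu$ is bounded below. Hence, for $\omega\ge\omega_0$,

$$
\bar\kappa_K(f_\omega)\gtrsim1,\qquad \|\nabla f_\omega\|_{*,K}\ge\|\nabla f_\omega\|_{2,K}\gtrsim\omega.
$$

For all $\omega\ge1$, the function $f_\omega$ is bounded by $\sup|f_1|$ and has Lipschitz constant $O(\omega)$. Cor. 1 and Thm. 5 now give both claims for $\omega\ge\omega_0$. For $1\le\omega\le\omega_0$, they show that both $\mathrm{Flat}(f_\omega)$ and $\eta^\star(f_\omega,B)$ lie between two positive constants, as required. ∎
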